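# RESONANCE AND SLOWDOWN IN TWO-STEP INERTIAL HARD THRESHOLDING PURSUIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step inertial hard thresholding pursuit A²HTP has a stepsize $\alpha>0$ and inertial parameters $\beta,\gamma\ge0$. We ask which parameters admit a recovery guarantee under the restricted isometry property (RIP), uniformly in the sparsity $k$. Such a guarantee exists if and only if $\gamma\neq1+\beta$. Moreover, the largest admissible bound on $\delta_{3k}$ equals $\min\{1,\alpha,|1+\beta-\gamma|\}/(1+\alpha+\beta+\gamma)$ up to absolute constants. We also find the exact worst-case number of iterations for noiseless data and zero initial points. For generic parameters, $k\ge2$, and almost every matrix that has at least $4k^2$ columns and satisfies an explicit RIP bound, this number is $2k-2$ with one inertial term and $3k-4$ with two. Without inertia, $k$ iterations suffice on the same matrices.

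**Keywords.** Compressed sensing; Finite termination; Hard thresholding pursuit; Restricted isometry property; Two-step inertia.

**2020 MSC.** 65K05, 90C26, 94A12.

## 1. Introduction

**1.1. Research background.** Hard thresholding pursuit (HTP) recovers a $k$-sparse signal by alternately selecting a support and fitting the data on it. Foucart [3] proved that it succeeds when $\delta_{3k}<1/\sqrt3$. Bouchot, Foucart and Hitczenko [2] showed that, under a RIP condition, $O(k)$ iterations suffice for every signal.

Inertial terms are a common way of trying to speed up thresholding methods; see, e.g., [5, 6, 8, 10]. Their usual analysis treats inertia as a perturbation and therefore requires it to be small. It does not reveal whether this requirement belongs to the algorithm or to the proof.

**1.2. Problem model and question.** Given $A\in\mathbb R^{m\times n}$ and measurements $y=Ax+v$, we consider
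$$\min\|y-Az\|_2^2\quad\text{subject to}\quad\|z\|_0\le k .$$
For a method that treats this problem, we ask which parameters give recovery under *some* bound on $\delta_{3k}$, and how large that bound can be. We then ask how inertia changes the worst-case number of iterations.

**1.3. Algorithms.** Hu, Zhang, Zhang, Zheng and Duan [5] proposed the following method. We shift their indices so that $x^p$ is the result of the $p$-th iteration. The set $\mathcal L_k(u)$ indexes $k$ entries of $u$ of largest magnitude, with ties broken arbitrarily.

> **Algorithm 1.1** (A²HTP)
>
> Step 1. Choose $\alpha>0$, $\beta,\gamma\ge0$ and initial points $x^{-2},x^{-1},x^0$.
>
> Step 2. For $p\ge 0$, compute $u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1})+\gamma(x^{p-1}-x^{p-2})$.
>
> Step 3. Put $T_{p+1}=\mathcal L_k(u^p)$, let $x^{p+1}$ minimize $\|y-Az\|_2$ over the vectors supported in $T_{p+1}$, and return to Step 2.

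The case $\gamma=0$ is the heavy-ball pursuit of Sun, Zhou, Zhao and Meng [10], called AHTP in [5]. The case $(\alpha,\beta,\gamma)=(1,0,0)$ is HTP. The guarantee in [10] requires $\beta<1/\sqrt2$ and $\alpha<1+1/\sqrt2$, and its iteration bound depends on the smallest nonzero entry of the signal. The guarantee in [5] requires $\gamma<0.114$ and prescribes $\alpha$ and $\beta$ by equations.

Call $x^{-2}=x^{-1}=x^0=0$ the *zero start*. Let $\delta^*(\alpha,\beta,\gamma)$ be the supremum of the $\delta\in[0,1]$ with the following property: for every $k$, every $A$ with $\delta_{3k}<\delta$ and every $k$-sparse $x$, the iterates for $y=Ax$ converge to $x$ from the zero start. We prove that, for all $\alpha>0$ and $\beta,\gamma\ge0$,
$$\frac15\cdot\frac{\min\{1,\alpha,|1+\beta-\gamma|\}}{1+\alpha+\beta+\gamma}\le\delta^*(\alpha,\beta,\gamma)\le32\cdot\frac{\min\{1,\alpha,|1+\beta-\gamma|\}}{1+\alpha+\beta+\gamma}.\tag{1.1}$$
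Thus arbitrarily large inertia is admissible, and the only obstruction is the *resonance plane* $\gamma=1+\beta$, which needs the second inertial term. The guarantee also covers noise and arbitrary initial points (Theorem 3.6). It enlarges the known parameter set, but does not raise the constant $1/\sqrt3$. Theorem 3.9 gives the exact iteration counts under the assumptions stated in the abstract.

Spurious fixed points have been used to prove lower bounds for hard thresholding [1], and cycles have been used for the heavy-ball method on smooth convex functions [4, 7]. Our counterexamples are cycles of supports, and we show that they can be reached from the zero start.

## 2. Preliminaries

**2.1. Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\overline T$ for the complement of $T$, and $\mathbf 1_T$ for its indicator vector. The vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere. The Euclidean error of the best $j$-term approximation of $x$ is $\sigma_j(x)$.

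Let $\hat x$ be the least-squares solution supported in $T$, with $\hat x=0$ if $T=\emptyset$. The *proxy* of $T$ is $z=\hat x+A^T(y-A\hat x)$. By the normal equations,
$$z_T=\hat x,\qquad z_{\overline T}=A^T(y-A\hat x).\tag{2.1}$$

**2.2. Definition and lemmas.**

**Definition 2.1.** The restricted isometry constant $\delta_t$ of $A$ is the least $\delta\ge0$ such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ whenever $\|z\|_0\le t$.

The next two results are from [3], in the form given in [10, Lemmas 2.2 and 3.3].

**Lemma 2.2.** *If $|W\cup\operatorname{supp}(z)|\le t$, then $\|((I-A^TA)z)_W\|\le\delta_t\|z\|$. If $|W|\le t$, then $\|(A^Tv)_W\|\le\sqrt{1+\delta_t}\,\|v\|$.*

**Lemma 2.3.** *Let $x$ be $k$-sparse, $y=Ax+v$, $\delta_{2k}<1$ and $|T|\le k$. The least-squares solution $\hat x$ supported in $T$ satisfies*
$$\|\hat x-x\|\le\frac{\|x_{\overline T}\|}{\sqrt{1-\delta_{2k}^2}}+\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}}\|v\|.$$

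## 3. Main Results

**3.1. The algorithm in terms of supports.** Let $z^p$ be the proxy of $T_p$. By (2.1), for $p\ge3$,
$$u^p=\alpha z^p_{\overline{T_p}}+(1+\beta)z^p_{T_p}+(\gamma-\beta)z^{p-1}_{T_{p-1}}-\gamma z^{p-2}_{T_{p-2}}.\tag{3.1}$$
For the zero start we put $T_p=\emptyset$ when $p\le0$, and then (3.1) holds for all $p\ge0$.

We call $|u_i^p|$ the *score* of index $i$ at time $p$. Its *history* is the binary word $abc$ recording whether $i$ belongs to $T_{p-2},T_{p-1},T_p$, in this order. If the proxies were exact, $u_i^p$ would equal $x_i$ times the *weight* $w(abc)$ in the following table.

| $abc$ | 000 | 100 | 010 | 110 | 001 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $w$ | $\alpha$ | $\alpha-\gamma$ | $\alpha+\gamma-\beta$ | $\alpha-\beta$ | $1+\beta$ | $1+\beta-\gamma$ | $1+\gamma$ | $1$ |

Write $w_i^p$ for the weight of $i$ at time $p$. An index that leaves the support and stays outside is rejected with the successive weights
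$$w(ab1),\ w(b10),\ w(100),\ \alpha,\ \alpha,\ \dots\tag{3.2}$$
Let $\lambda$ be the infimum, over $a,b\in\{0,1\}$ and $\ell\ge1$, of the root mean square of the first $\ell$ terms of (3.2). Put
$$M_0=\max\{\alpha,1+\beta\},\quad M_1=|\gamma-\beta|,\quad M_2=\gamma,\quad M=M_0+M_1+M_2,$$
$$\theta=\min\{1,\alpha,|1+\beta-\gamma|\},\qquad\Theta=\max\big\{1,\alpha,|\alpha-\gamma|,\min\{|\alpha-\beta|,|\alpha+\gamma-\beta|\}\big\}.$$
Every term of (3.2), except possibly the second and third, has magnitude at least $\theta$. Hence
$$\theta/\sqrt3\le\lambda\le\alpha.\tag{3.3}$$

**3.2. Lemmas.** In the first two lemmas, $x$ is supported in a set $S$ of size $k$, $y=Ax+v$, and $\delta=\delta_{3k}<1$. Set
$$\mu_p=\|x_{S\setminus T_p}\|,\qquad q_{p+1}=\Big(\sum_{i\in S\setminus T_{p+1}}(w_i^px_i)^2\Big)^{1/2},\qquad\eta=\frac{\sqrt2\,\delta}{\sqrt{1-\delta^2}},\qquad E=\frac{\sqrt{1+\delta}}{1-\delta}\|v\|.$$
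We begin with a weighted version of Foucart's support comparison [3].

**Lemma 3.1.** *For $p\ge3$,*
$$q_{p+1}\le\eta(M_0\mu_p+M_1\mu_{p-1}+M_2\mu_{p-2})+\sqrt2ME.$$
*For the zero start this holds for $p\ge0$, and the terms $M_l\mu_{p-l}$ with $l\ge1$ and $p-l\le0$ can be omitted.*

*Proof.* Let $T=T_{p+1}$. Since $z^j-x=(I-A^TA)(x^j-x)+A^Tv$, Lemmas 2.2 and 2.3 give
$$\|(z^j-x)_{S\cup T}\|\le\delta\|x^j-x\|+\sqrt{1+\delta}\,\|v\|\le\eta\mu_j/\sqrt2+E.\tag{3.4}$$
Write $u_i^p=w_i^px_i+\xi_i$, where $\xi$ is the right side of (3.1) with each $z^j$ replaced by $z^j-x$. The choice of $T$ gives $\|u^p_{S\setminus T}\|\le\|u^p_{T\setminus S}\|=\|\xi_{T\setminus S}\|$. Thus
$$q_{p+1}\le\|\xi_{S\setminus T}\|+\|\xi_{T\setminus S}\|\le\sqrt2\|\xi_{S\cup T}\|.$$
In $\xi$, the vector $z^{p-l}-x$ is multiplied by a diagonal matrix of norm at most $M_l$. For $l\ge1$, this matrix vanishes when $T_{p-l}=\emptyset$. Now apply (3.4). □

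Individual weights can vanish, so $q_p$ need not control $\mu_p$. It does so on average when $\lambda>0$.

**Lemma 3.2.** *For $P\ge3$ and $L\ge1$,*
$$\lambda^2\sum_{p=P+1}^{P+L}\mu_p^2\le\sum_{p=P+1}^{P+L}q_p^2+2\lambda^2\mu_P^2.$$

*Proof.* Fix $i\in S$. Split the times $p\in[P+1,P+L]$ with $i\notin T_p$ into maximal intervals, and consider one of length $\ell$.

If $i$ was selected immediately before this interval, its weights $w_i^{p-1}$ form an initial segment of (3.2). Their squares sum to at least $\lambda^2\ell$. Otherwise the interval starts at $P+1$ and $i\notin T_P$. All its weights after the first two then equal $\alpha\ge\lambda$, so their squares sum to at least $\lambda^2(\ell-2)$. Multiply by $x_i^2$ and sum over the intervals and over $i$. □

The next observation is related to Goemans' bound on geometrically decreasing subset sums; see [9].

**Lemma 3.3.** *If $\|x_W\|^2\le\frac12\sigma_j(x)^2$ for an index set $W$, then $\|x_W\|\le\sigma_{j+1}(x)$.*

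*Proof.* Order the entries by decreasing magnitude. The claim is clear if $W$ avoids $\{1,\dots,j+1\}$. Otherwise $x_{j+1}^2\le\|x_W\|^2\le\frac12\sigma_j(x)^2$, and so $\sigma_{j+1}(x)^2=\sigma_j(x)^2-x_{j+1}^2\ge\|x_W\|^2$. □

The remaining two lemmas serve the counterexamples. Call $t>0$ *regular* if it differs from the magnitude of every weight. For regular $t$, a *$t$-word* is a periodic binary sequence $(s_p)_{p\in\mathbb Z}$ such that
$$s_{p+1}=1\iff|w(s_{p-2}s_{p-1}s_p)|>t.\tag{3.5}$$
Rule (3.5) is a self-map of the eight histories, so iterating it from any history leads to a $t$-word. A $t$-word with four consecutive equal symbols is constant. Therefore every symbol that occurs in a $t$-word has frequency at least $1/4$.

**Lemma 3.4.** (i) *For every $t>\theta$ sufficiently close to $\theta$, some $t$-word contains $0$.* (ii) *For every regular $t<\Theta$, some $t$-word contains $1$.*

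*Proof.* (i) If $\theta=\alpha$, take the constant word $0$. If $\theta=1$, the constant word $1$ violates (3.5), so any $t$-word will do. Otherwise $|w(101)|=\theta<t<1$ and $w(010)\ge\alpha+1-\theta\ge1$. The alternating word then satisfies (3.5).

(ii) If $t<1$, take the constant word $1$. If $t<\alpha$, the constant word $0$ violates (3.5). If $t<|\alpha-\gamma|$, then $100$ is always followed by $1$. If $t<\min\{|\alpha-\beta|,|\alpha+\gamma-\beta|\}$, then $10$ is always followed by $1$. In the last two cases, the sequence generated from $111$ never contains $000$, and its periodic part is the required word. □

To reach a cycle from the zero start, we first allow the early proxies to be prescribed. Let $A$ be square with $\|A^TA-I\|<1$, let $\|x\|_0=k$, and let $y=Ax$. A *failing run of order $N$* at level $t>0$ consists of sets $T_p$ and vectors $z^p$ with the following properties.

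- $T_p=\emptyset$ for $p\le0$. For $p\ge1$, $|T_p|=k$ and $\operatorname{supp}(x)\not\subseteq T_p$.
- For $p\ge0$, the vector (3.1) satisfies $|u_i^p|>t$ on $T_{p+1}$ and $|u_i^p|<t$ elsewhere.
- For $p\ge N$, $z^p$ is the proxy of $T_p$.

A failing run of order $0$ is an actual run of Algorithm 1.1 from the zero start.

**Lemma 3.5.** *Suppose that $(A,x,k)$ has a failing run of order $N\ge1$ and $\|A^TA-I\|<\delta<1$. Then some $(\tilde A,\tilde x,\tilde k)$ with $\|\tilde A^T\tilde A-I\|<\delta$ has a failing run of order $N-1$.*

*Proof.* Put $T=T_{N-1}$, $\zeta=z^{N-1}$ and $g=A^TA(\zeta_T-x)+\zeta_{\overline T}$. The strictly convex function
$$f(\psi)=\tfrac12\|A(x-\psi)\|^2+g^T(x-\psi)$$
satisfies $-\nabla f(\zeta_T)=\zeta_{\overline T}$. Hence $\zeta_T$ minimizes $f$ among the vectors supported in $T$.

Fix $h>t/\min\{1,\alpha\}$. Add disjoint groups of indices $H,F_1,\dots,F_{N-1}$, each of size $K$, and set
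$$\tilde A=\begin{pmatrix}A&0&0\\(hK)^{-1}\mathbf 1_Hg^T&I&0\\0&0&I\end{pmatrix},\qquad\tilde x=(x,h\mathbf 1_H,0),\qquad\tilde k=k+K.$$
The off-diagonal block has norm $\|g\|/(h\sqrt K)$, so $\|\tilde A^T\tilde A-I\|<\delta$ for large $K$.

Let $\tilde T_p=T_p\cup F_p$ for $1\le p<N$, and $\tilde T_p=T_p\cup H$ for $p\ge N$. For $p\le N-2$, prescribe $\tilde z^p$ to be $z^p$ on the old indices, $h$ on $F_{p+1}$, and $0$ elsewhere. For $p\ge N-1$, let $\tilde z^p$ be the proxy of $\tilde T_p$. These proxies vanish on all the groups $F_j$. We compute their other entries as $K\to\infty$.

At time $N-1$, the group $H$ is not selected. Half the squared residual, as a function of the old variables $\psi$, is
$$\frac{Kh^2}{2}+f(\psi)+\frac{(g^T(x-\psi))^2}{2h^2K}.$$
Its minimizer on $T$ tends to $\zeta_T$, and its negative gradient there tends to $\zeta_{\overline T}$. Thus $\tilde z^{N-1}$ is $\zeta+o(1)$ on the old indices. On $H$, its entries equal the residual $h+o(1)$.

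At times $p\ge N$, the rows indexed by $H$ are fitted exactly. Thus $\tilde z^p$ equals $z^p$ on the old indices and has entries $h+o(1)$ on $H$. This is uniform in $p$, since there are finitely many sets $T_p$.

The old scores therefore change only at times $N-1,N,N+1$, and only by $o(1)$. The scores on $F_j$ equal $\alpha h$ at time $j-1$ and vanish at all other times. The scores on $H$ vanish before time $N-1$. From then on they are $\alpha h,(1+\beta)h,(1+\gamma)h,h,h,\dots$, up to $o(1)$. For large $K$, all the required strict inequalities hold. The old indices missed by $T_p$ are still missed by $\tilde T_p$. □

**3.3. Analysis of the recovery threshold.** We first give the guarantee.

**Theorem 3.6.** *Let $\alpha>0$, $\beta,\gamma\ge0$ and $\gamma\ne1+\beta$, so that $\lambda>0$. Suppose that*
$$\delta_{3k}<\frac{\lambda}{\sqrt{\lambda^2+2M^2}}.\tag{3.6}$$
*There are $C>0$, $\tau\in(0,1)$ and an integer $J$, depending only on $\alpha,\beta,\gamma,\delta_{3k}$, with the following properties. For all $x$, all $y=Ax+v$ and all initial points,*
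$$\|x^p-x_S\|\le C\tau^p\|x_S\|+C\|v+Ax_{\overline S}\|\qquad(p\ge1),$$
*where $S=\mathcal L_k(x)$. If $x$ is $k$-sparse and $v=0$, then $x^p=x$ for every $p>Jk$.*

*Proof.* Replacing $x$ by $x_S$ and $v$ by $v+Ax_{\overline S}$, we may assume that $x=x_S$. Condition (3.6) means $\eta M<\lambda$. Choose $\varepsilon>0$ with $\kappa:=(1+\varepsilon)\eta^2M^2<\lambda^2$. Lemma 3.1 and convexity give
$$q_{p+1}^2\le\kappa\sum_{l=0}^2\frac{M_l}{M}\mu_{p-l}^2+2(1+\varepsilon^{-1})M^2E^2.$$
Put $V_p=\mu_p^2+\mu_{p-1}^2+\mu_{p-2}^2$. Summing and using Lemma 3.2, we obtain
$$(\lambda^2-\kappa)\sum_{p=P+1}^{P+L}\mu_p^2\le3\lambda^2V_P+2(1+\varepsilon^{-1})M^2LE^2.$$
Hence there is $C_0\ge1$ such that
$$\sum_{p=P}^{P+L}V_p\le C_0(V_P+LE^2)\qquad(P\ge3,\ L\ge0).\tag{3.7}$$
In particular, $V_{P+L}\le C_0(V_j+LE^2)$ for every $j\in[P,P+L]$. Averaging over $j$ and applying (3.7) again yields
$$V_{P+L}\le\frac{C_0^2}{L+1}(V_P+LE^2)+C_0LE^2.$$
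Fix $L\ge2C_0^2$. Iterate this inequality, and use (3.7) for the intermediate times. This gives constants $C_1$ and $\tau<1$ with
$$V_p\le C_1\tau^{2(p-P)}V_P+C_1E^2\qquad(p\ge P\ge3).\tag{3.8}$$
Since $\mu_p\le\|x\|$ for all $p\ge1$, the error bound follows from Lemma 2.3.

Now let $v=0$, and choose $J\ge2$ with $3C_1\tau^{2(J-2)}\le\frac12$. Suppose that $\mu_p\le\sigma_j(x)$ for all $p\ge P$, where $P\ge1$. Applying (3.8) from time $P+2$ gives $\mu_p^2\le\frac12\sigma_j(x)^2$ for $p\ge P+J$. By Lemma 3.3, $\mu_p\le\sigma_{j+1}(x)$ for these $p$. Starting from $j=0$ and $P=1$, we get $\mu_p=0$, and hence $x^p=x$, for $p>Jk$. □

For HTP we have $\lambda=M=1$, and (3.6) is Foucart's condition. Next we prove a converse.

**Theorem 3.7.** *Let $\alpha>0$, $\beta,\gamma\ge0$ and $4\theta/\Theta<\delta<1$. There exist $k$, a square matrix $A$ with $\|A^TA-I\|<\delta$, and a $k$-sparse $x$ such that, for $y=Ax$ and the zero start, no $T_p$ contains $\operatorname{supp}(x)$. No tie-breaking is involved, and $x^p$ does not converge to $x$.*

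*Proof.* By Lemma 3.5, it suffices to construct a failing run of some finite order.

*Step 1: a periodic orbit.* By Lemma 3.4, there are regular $t,t'$ with $\rho:=t/t'<\delta/4$, a $t$-word with $n_0\ge1$ zeros per period, and a $t'$-word with $n_1\ge1$ ones per period.

Form an index set $S$ by assigning $n_1$ indices to each cyclic shift of the first word. Form a disjoint set $D$ by assigning $n_0$ indices to each cyclic shift of the second. Let $U_p$ consist of the indices whose word has the symbol $1$ at time $p$. With $r=n_0n_1$, we have
$$|S\setminus U_p|=|D\cap U_p|=r,\qquad|S|\le4r,\qquad|D|\le4r.$$
In particular, $|U_p|=k:=|S|$. Put $x=\mathbf 1_S$ and $z=\mathbf 1_S+\rho\mathbf 1_D$.

The projection of $z_{U_p}-x$ onto the plane spanned by $\mathbf 1_S$ and $\mathbf 1_D$ is
$$\bar e=-\frac r{|S|}\mathbf 1_S+\frac{\rho r}{|D|}\mathbf 1_D,$$
which does not depend on $p$. We have $\|\bar e\|\ge\sqrt r/2$ and $\|z-x\|\le2\rho\sqrt r$. Some multiple of a reflection of this plane maps $\bar e$ to $z-x$. Extending it by zero gives a symmetric matrix $\Delta$ with $\|\Delta\|\le4\rho<\delta$. For $A=(I-\Delta)^{1/2}$,
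$$A^TA(x-z_{U_p})=x-z_{U_p}+\Delta\bar e=z_{\overline{U_p}}.$$
Thus every $U_p$ has the same proxy $z$. Along this sequence of supports, the score of $i$ is $|w_i^p|z_i$. By (3.5), it exceeds $t$ on $U_{p+1}$ and is less than $t$ elsewhere.

*Step 2: entering the orbit.* We treat each index $i$ separately. Let $s$ be its word and let $\zeta=z_i$. If $s$ is constantly $0$, we never select $i$ and always use the proxy entry $\zeta$.

Otherwise choose an entry time $p_0\ge1$ with $s_{p_0}=1$, as specified below. The index is unselected before $p_0$ and follows $s$ from $p_0$ on. Its proxy entry is $0$ before time $p_0-1$ and $2t/\alpha$ at time $p_0-1$. From $p_0$ on it is $\zeta$, unless stated otherwise. An entry prescribed at a time when $i$ is unselected affects only the score at that time, and can give that score any value.

- If $s$ is constantly $1$, take $p_0=1$. The weights $1+\beta,1+\gamma,1,1,\dots$ are all at least $1$, and $\zeta>t$.
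- If $s$ contains $001$, let $p_0$ be the last position of such a block. All histories from time $p_0$ on agree with those of $s$.

In the remaining cases, every $0$ lies in a block $101$. This block determines the future, so $s$ repeats one of $10$, $110$, $1110$. Let $p_0$ be the start of a block of ones. From then on, only the history at time $p_0$ differs from that of $s$: it is $001$ instead of $101$.

- If $s$ repeats $10$, then $|1+\beta-\gamma|\zeta<t$. At the $j$-th time of selection, $1\le j\le R$, prescribe the entry $j\zeta/R$. The score is at most $|1+\beta-\gamma|\zeta+(1+\beta)\zeta/R$, which is less than $t$ for large $R$. At the intervening times, make the score exceed $t$.
- If $s$ repeats $110$ or $1110$, then $|1+\beta-\gamma|\zeta>t$. No change is needed if $(1+\beta)\zeta>t$. Otherwise $\gamma>1+\beta+t/\zeta$, so $w(011)\zeta>t$ and $s$ repeats $1110$. Prescribe $\zeta+(\gamma-\beta)R$ at time $p_0$ and $\zeta+\gamma R$ at time $p_0+1$. For large $R$, the scores at these two times exceed $t$. The two changes cancel in (3.1) at time $p_0+2$. At time $p_0+3$ the index is unselected, and we make its score exceed $t$. Later scores are unaffected.

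*Step 3: filling vacancies.* The set selected at time $p\ge1$ is now contained in $U_p$, and equals $U_p$ for large $p$. For each of the finitely many vacancies, append a diagonal block $(1)$ to $A$ and a zero entry to $x$. Select the new index only at the time $p$ of that vacancy. Give it the proxy entry $2t/\alpha$ at time $p-1$ and $0$ at all other times. Its score is $2t$ at time $p-1$ and $0$ otherwise. The result is a failing run of finite order. □

The example can be made underdetermined by taking its direct sum with any wide matrix satisfying $\delta_{3k}<\delta$. The added indices always have score zero.

**Corollary 3.8.** *The bounds (1.1) hold for all $\alpha>0$ and $\beta,\gamma\ge0$. In particular, $\delta^*(\alpha,\beta,\gamma)>0$ if and only if $\gamma\ne1+\beta$.*

*Proof.* Let $\Sigma=1+\alpha+\beta+\gamma$. Since $M\le2\Sigma$ and $\theta\le\Sigma$, Theorem 3.6 and (3.3) give $\delta^*\ge\theta/\sqrt{\theta^2+6M^2}\ge\theta/(5\Sigma)$.

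The definition of $\Theta$ gives $\gamma\le\alpha+\Theta\le2\Theta$ and $\beta\le\alpha+\gamma+\Theta\le4\Theta$. Hence $\Sigma\le8\Theta$. Theorem 3.7, together with $\delta^*\le1$, gives $\delta^*\le4\theta/\Theta\le32\theta/\Sigma$. □

**3.4. Analysis of the number of iterations.** Let $\omega$ be the smallest magnitude of the eight weights. Put $d=2$ if $\gamma>0$, $d=1$ if $\gamma=0<\beta$, and $d=0$ if $\beta=\gamma=0$.

Let $Z(T,j)$ be the proxy of $T$ when $y$ is the $j$-th column of $A$. We say that $A$ is *in general position* if, whenever $|T|\in\{0,k\}$ and $j\notin T$, the entries of $Z(T,j)$ are nonzero and have distinct magnitudes.

Almost every matrix with $m>k$ has this property. Indeed, the entries of $Z(T,j)$ are rational functions of $A$, so one example for each pair $(T,j)$ suffices. Take the columns in $T$ to be the first $|T|$ unit vectors, column $j$ to be $(c,1,0,\dots,0)^T$ with $c\in\mathbb R^{|T|}$, and every other column $i$ to be $t_i$ times the next unit vector. The entries of $Z(T,j)$ are then $1$, the entries of $c$, and the arbitrary numbers $t_i$.

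**Theorem 3.9.** *Let $k\ge2$, $\omega>0$ and*
$$\delta_{3k}\le\frac{\omega}{\sqrt{\omega^2+4M^2}}.\tag{3.9}$$
*Run Algorithm 1.1 from the zero start with $y=Ax$.*

(i) *For every $k$-sparse $x$, we have $x^p=x$ for all $p\ge(d+1)(k-2)+2$.*

(ii) *Suppose also that $\beta>0$, $\gamma\ne\beta$, $n\ge4k^2$, and $A$ is in general position. Then some $k$-sparse $x$ satisfies $x^p\ne x$ for all $p<(d+1)(k-2)+2$.*

*Proof.* (i) Condition (3.9) means $\eta^2M^2\le\omega^2/2$. Also, $q_p\ge\omega\mu_p$, and $M_l=0$ for $l>d$. Lemma 3.1 therefore gives $\mu_1^2\le\frac12\|x\|^2$ and
$$\mu_{p+1}^2\le\tfrac12\max\{\mu_l^2:\max\{1,p-d\}\le l\le p\}\qquad(p\ge1).\tag{3.10}$$
Thus $\mu_p^2\le\frac12\mu_1^2$ for $p\ge2$. By Lemma 3.3, $\mu_1\le\sigma_1(x)$, and then $\mu_p\le\sigma_2(x)$ for $p\ge2$. Put $p_j=(d+1)(j-2)+1$. Induction with (3.10) and Lemma 3.3 yields
$$\mu_p\le\sigma_j(x)\qquad(p>p_j,\ 2\le j\le k).\tag{3.11}$$
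The case $j=k$ proves (i).

(ii) Choose any index $i_1$ and put $B_2=\mathcal L_k(Z(\emptyset,i_1))$. Since $\omega\le1\le M$, we have $\delta_{3k}<1/2$. The diagonal entries of $A^TA$ then exceed all off-diagonal entries in magnitude, so $i_1\in B_2$.

Choose distinct $i_2,\dots,i_{k-1}\notin B_2$, and write $I_j=\{i_1,\dots,i_j\}$. For $2\le j<k$, obtain $B_{j+1}$ from $B_j$ by adding $i_j$ and removing the index of $B_j\setminus I_{j-1}$ at which $|Z(B_j,i_j)|$ is smallest. Finally, choose
$$i_k\notin B_2\cup I_{k-1}\cup\bigcup_{j=2}^{k-1}\mathcal L_{4k}(Z(B_j,i_j)).$$
Fewer than $4k^2$ indices are excluded, so this is possible. Note that $i_k$ belongs to none of the sets $B_j$. Let $x_{i_j}=\varepsilon^j$ for $1\le j\le k$, with all other entries zero and $\varepsilon>0$ sufficiently small.

We prove the following by induction on $j=2,\dots,k$:

- $T_{p_j}=B_j$, and $i_k\notin T_p$ for all $p\le p_j$;
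- if $d=2$ and $j\ge3$, then also $T_{p_j-1}=B_j$.

The case $j=2$ follows from $u^0=\alpha\varepsilon Z(\emptyset,i_1)+O(\varepsilon^2)$.

Assume the claim for some $j<k$, and put $P=p_j$ and $Z=Z(B_j,i_j)$. For $p>P$, (3.11) and Lemma 2.3 give $I_j\subseteq T_p$ and $z^p=x+O(\varepsilon^{j+1})$. The proxy of a fixed set is linear in $x$, and it reproduces any signal supported in that set. Hence
$$z^P=\varepsilon^jZ+O(\varepsilon^{j+1})\quad\text{outside }I_{j-1}.$$

At least $k$ indices of $\mathcal L_{4k}(Z)$ lie outside $T_P\cup T_{P-1}\cup T_{P-2}$, and so does $i_k$. Each index $i$ outside this union has score $\alpha\varepsilon^j|Z_i|+O(\varepsilon^{j+1})$ at time $P$. Since $i_k\notin\mathcal L_{4k}(Z)$, it follows that $i_k\notin T_{P+1}$.

Outside $I_j$, formula (3.1) gives
$$u^{P+1}=(\gamma-\beta)x^P-\gamma x^{P-1}+O(\varepsilon^{j+1})=c\,\varepsilon^jZ_{B_j}+O(\varepsilon^{j+1}).$$
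Here $c=\gamma-\beta$ if $j=2$ and $c=-\beta$ otherwise, so $c\ne0$. The $k-j$ places not occupied by $I_j$ therefore go to the indices of $B_j\setminus I_{j-1}$ with the largest $|Z_i|$. That is, $T_{P+2}=B_{j+1}$.

If $d=2$, then likewise $u^{P+2}=-\gamma\varepsilon^jZ_{B_j}+O(\varepsilon^{j+1})$ outside $I_j$, so $T_{P+3}=B_{j+1}$. This completes the induction. The case $j=k$ proves (ii). □

Condition (3.9) implies $\delta_{3k}\le1/\sqrt5$, which is (3.9) for HTP. On every matrix covered by part (ii), HTP therefore recovers all $k$-sparse signals within $k$ iterations. The worst case of the inertial method on that matrix is exactly $2k-2$ for $d=1$ and $3k-4$ for $d=2$, however small the nonzero inertial parameters are.

## 4. Examples

**4.1. A resonant cycle in dimension three.** Let $\gamma=1+\beta$, $k=2$, $\rho>0$, and
$$A=\begin{pmatrix}1&0&0\\0&1&0\\\rho&\rho&1\end{pmatrix},\qquad x=(1,1,0)^T.$$
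The least-squares solutions on $\{1,3\}$ and $\{2,3\}$ are $a=(1,0,\rho)^T$ and $b=(0,1,\rho)^T$. If $(x^{p-2},x^{p-1},x^p)=(a,b,a)$, then $u^p=(0,1+\alpha,\rho)^T$, so $x^{p+1}=b$. By symmetry the iterates alternate forever, although $A\to I$ as $\rho\to0$. At every step, the inertial terms cancel the correct entry that has just been found.

**4.2. The parameters used in [5].** The experiments in [5] take $(\alpha,\beta,\gamma)=(1.04,0.089,0.09)$. For $\gamma=0.09$, the theorem proved there requires $\delta_{3k}<0.33$. In our notation,
$$M=1.18,\qquad\omega=0.95,\qquad\lambda^2=(1+0.951^2+0.95^2)/3.$$
Theorem 3.6 gives stable recovery for $\delta_{3k}\le0.501$. Theorem 3.9 applies for $\delta_{3k}\le0.373$ and $k\ge2$. If, in addition, $A$ is in general position and $n\ge4k^2$, the worst-case number of iterations from the zero start is exactly $3k-4$.

**4.3. Analysis of the results.** The slow signals in Theorem 3.9 have rapidly decaying entries. The theorem therefore does not contradict the shorter running times reported in [5] for random signals and images. It shows that, under its hypotheses, such gains in the iteration count cannot hold for all signals. We do not claim that the constants $1/5$ and $32$ in (1.1) are optimal, and the upper bound concerns guarantees that are uniform in $k$.
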